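\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\kBH}{k_{\mathrm{BH}}}

\title{The Exact Asymptotic Power Limit of FDR Control\\ over Networks with Positive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy aggregation gains power over the Benjamini--Hochberg (BH) procedure by
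estimating the null proportion at each of $N$ sites and giving each site its
own rejection region. \citet{Pournaderi2026} obtained finite-sample false
discovery rate (FDR) guarantees for versions of it with independent nulls,
and asked for an extension to positive regression dependence (PRDS). We
determine how much power a PRDS guarantee allows. Power is the fraction of
hypotheses rejected with probability tending to one, when each site has
i.i.d.\ p-values with a nonincreasing density bounded away from zero.

For every fixed $N$ and given densities, we find the exact maximum of this
fraction over all procedures that control FDR under PRDS with independent
sites. It is strictly below the oracle value when the densities are strictly
decreasing and that value is neither zero nor one. We then give a one-round
procedure, \emph{square-root BH}, which controls FDR at every sample size
under PRDS across the whole network and rejects everything BH rejects on the
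same input. When the sites share one unknown density, no procedure with that
guarantee is asymptotically more powerful, provided that at least half of the
hypotheses are null or the limit is at most one half, and apart from one
boundary case. Finally, if the sites share an alternative distribution and
have i.i.d.\ signal fractions at most $1-r$, then under PRDS the site labels
are worth at most a factor $1/r$ in the level.
\end{abstract}

\section{Introduction}

\subsection{The problem: signal or dependence?}

In distributed multiple testing, $N$ sites hold $m$ p-values between them, and
a center must choose a rejection set whose FDR is at most $\alpha$. The
baseline is to pool the p-values and run BH \citep{BH1995}. Greedy aggregation
\citep{PX2023} improves on this in two ways. It estimates how many hypotheses
are null, and it spends the error budget at the sites where signals are
common. \citet{Pournaderi2026} showed how to use both ideas with a
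finite-sample guarantee, assuming independent null p-values.

Measurements taken at one site are rarely independent. BH remains valid under
PRDS \citep{BY2001}, and the first open problem of \citet{Pournaderi2026} asks
for the same robustness for aggregation. A small example shows the
difficulty. Let $\alpha=0.2$, and suppose the p-values at one large site have
density
\begin{equation}\label{eq:example}
g=4\ \text{ on }(0,0.1],\qquad g=2/3\ \text{ on }(0.1,1).
\end{equation}
Under independence at most two thirds of the hypotheses are null, and one can
reject $5/12$ of all hypotheses. Now let every hypothesis be null, and draw
the p-values i.i.d.\ from $g$ with probability $1/4$ and i.i.d.\ uniform on
$(0.1,1)$ otherwise. Each p-value is exactly uniform, and the vector is PRDS.
A procedure that makes any discovery on seeing the histogram
\eqref{eq:example} therefore has limiting FDR at least $1/4$.

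So some of the power available under independence must be given up. This
paper asks exactly how much, and which procedure keeps the rest.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \textbf{The exact limit (Section~\ref{sec:limit}).} For fixed $N$ and
nonincreasing site densities bounded away from zero,
Theorem~\ref{thm:limit} gives the largest limiting fraction of discoveries
$D^*$ compatible with FDR control under PRDS with independent sites. The upper
bound covers all procedures, with unlimited communication. It is attained by a
procedure designed for the given densities. For one site with distribution
function $G$, a threshold $t$ is within the limit exactly when
\[
\max_{s\le t}\ s\Bigl(\sqrt{1-G(s)}+\sqrt{G(t)-G(s)}\Bigr)^2\le\alpha\,G(t).
\]
BH has $t$ on the left side, and the oracle has $t$ times the null proportion.

\item \textbf{An optimal procedure (Section~\ref{sec:sqrt}).} Square-root BH
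controls FDR at every $m$ under PRDS, even if the sites are dependent. It
needs one round of interval counts and no knowledge of $G$. It attains the
one-site limit of the pooled density if at least half of the hypotheses are
null or that limit is at most one half, excluding densities equal to
$1/\alpha$ at the origin (Theorem~\ref{thm:sqrt}). In this range it settles
how far BH can be improved asymptotically under PRDS on identically
distributed p-values.

\item \textbf{The value of site labels (Section~\ref{sec:labels}).} With two or
more sites of equal size and $\alpha\le1/5$, no single procedure attains $D^*$
for all densities (Proposition~\ref{prop:two}). If the sites have i.i.d.\
signal fractions at most $1-r$ and a common nonincreasing alternative density,
then every valid procedure obeys the constraint of \emph{pooled} testing at
level $\alpha/r$, for all $N$ and $m$ (Theorem~\ref{thm:labels}).
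\end{enumerate}

Together these results show that a PRDS guarantee cannot be added to greedy
aggregation while keeping its asymptotic power.

\paragraph{What is borrowed and what is new.} The validity proof for
square-root BH ends with a standard inequality of \citet{BY2001} and
\citet{BR2008}. Bounding the false discovery proportion by a different e-value
for each possible null set is the closure principle of \citet{Xu2025}.
Latent-variable constructions of PRDS laws go back to \citet{BY2001}. To our
knowledge the formula for $D^*$, the matching choice of critical values, and
the bounds of Section~\ref{sec:labels} are new.

\subsection{Related work}

Under independence the benchmark is well understood. Null proportions can be
estimated \citep{STS2004}, there is an asymptotically optimal rejection curve
\citep{FDR2009}, and the optimal rule for grouped hypotheses thresholds the
group-specific local FDR \citep{Efron2008,CaiSun2009,PX2023}.

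Under PRDS the known results are mostly constructions. \citet{BR2009} give
two-stage adaptive procedures, and \citet{SG2017} give a small uniform
improvement of BH. The closest work is the closed BH of \citet{Goeman2026},
which uses the closure principle to improve BH uniformly under PRDS; see also
\citet{Ramdas2026}. Thus the existence of a uniform improvement is not our
contribution. We have not compared closed BH with square-root BH at finite
$m$. Our upper bound applies to it, so it cannot have a larger limit where
Corollary~\ref{cor:opt} applies. On the negative side, \citet{Zhang2026} shows
that mirror and knockoff thresholds can fail under PRDS. That result concerns
particular rules, whereas ours bound every procedure.

For independent blocks, \citet{GS2020} adapt to the overall null proportion
under positive dependence within blocks, and \citet{NF2025} control FDR given
a dependency graph.

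\section{Observations, assumptions, and power criterion}

Site $i$ holds $m^{(i)}$ p-values, and $P\in[0,1]^m$ is the vector of all of
them. A \emph{procedure} is a possibly randomized map from $P$ and the site
labels to a rejection set $\mathcal R$, specified for all site sizes. We write
$R=|\mathcal R|$, $V$ for the number of rejected nulls, $\FDP=V/(R\vee1)$ and
$\FDR=\E[\FDP]$, and we fix $\alpha\in(0,1)$. In every guarantee the null set
is fixed and arbitrary, and each null p-value is uniform on $[0,1]$.

\begin{assumption}[PRDS]\label{ass:prds}
For each null $j$ and each increasing Borel set $A\subseteq[0,1]^m$, the
function $p\mapsto\PP(P\in A\mid P_j=p)$ is nondecreasing.
\end{assumption}

\begin{assumption}[Independent sites]\label{ass:indep}
The $N$ vectors of p-values held by the sites are independent.
\end{assumption}

We name a procedure according to when it has $\FDR\le\alpha$ at all site sizes.
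\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Name & Assumptions & Dependence allowed\\
\midrule
site-valid & \ref{ass:prds} and \ref{ass:indep} & positive, within sites\\
network-valid & \ref{ass:prds} & positive, within and across sites\\
block-valid & \ref{ass:indep} & arbitrary, within sites\\
\bottomrule
\end{tabular}
\end{center}
Site-validity is the weakest requirement, so an upper bound on the power of
site-valid procedures applies to all three classes.

\paragraph{The working model.} Power is evaluated on independent data, as in
\citet{PX2023}. Here $N$ is fixed, $m\to\infty$ and $m^{(i)}/m\to q_i>0$. The
p-values are independent, and those at site $i$ have a nonincreasing density
$g_i$ on $(0,1)$, with distribution function $G_i$ and $r_i:=\inf g_i>0$. A
procedure \emph{attains} $D$ if
\[
\PP(R\ge dm)\to1\qquad\text{for every }d<D .
\]
This criterion gives no credit to rules that gamble on an occasional very
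large rejection set, which can raise expected power \citep{NieWu2023}.

\paragraph{The oracle.} For thresholds $t=(t_1,\dots,t_N)\in[0,1]^N$ let
$D(t)=\sum_iq_iG_i(t_i)$, and put
\[
D^\circ=\max\Bigl\{D(t):\ \textstyle\sum_iq_ir_it_i\le\alpha D(t)\Bigr\}.
\]
The number $r_i$ is the largest null proportion compatible with $g_i$ under
independence. It is the true proportion when the alternative density vanishes
at $1$, as for one-sided Gaussian shifts. In that case $D^\circ$ is the optimum
that greedy aggregation targets.

\section{The power limit}\label{sec:limit}

\subsection{Idea}

For $c>0$ define
\[
M_i(c,t)=\int_0^t\min\{g_i(p),c\}\,dp,\qquad M_i(c)=M_i(c,1).
\]
Suppose the part of the histogram below height $c$ consists of nulls, so that
the null proportion is $M_i(c)$. Uniform nulls contribute a histogram of
expected height $M_i(c)$. They can therefore reach height $c$ with probability
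$M_i(c)/c$, and a PRDS law achieves this. Over independent sites these
probabilities multiply. Weighting the false discoveries of each such
explanation by its probability gives
\begin{equation}\label{eq:Psi}
\Psi(t)=\sup_{c_1,\dots,c_N>0}\ \Biggl(\prod_{i=1}^N\frac{M_i(c_i)}{c_i}\Biggr)
\sum_{i=1}^Nq_iM_i(c_i,t_i),
\qquad
D^*=\max\{D(t):\Psi(t)\le\alpha D(t)\}.
\end{equation}
The maximum exists because $t=0$ is feasible and $\Psi$ is continuous: the
product is at most one, and $|M_i(c,s)-M_i(c,s')|\le|G_i(s)-G_i(s')|$.

\subsection{Main result}

\begin{theorem}[Exact power limit]\label{thm:limit}
Fix a working model.
\begin{enumerate}[label=(\alph*)]
\item No site-valid procedure attains any $D>D^*$.
\item Some block-valid procedure, which may depend on $(q_i,g_i)_{i\le N}$,
attains $D^*$.
\item $D^*\le D^\circ$. The inequality is strict if $0<D^\circ<1$ and each
$g_i$ is either constant or strictly decreasing.
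\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limit}. By (a) and (b), positive dependence
within sites costs exactly as much as arbitrary dependence within sites, at
any given working model. By (c), the loss occurs even for a procedure that is
told the densities. For one site we write $D^*(g)$ and drop the index $i$.

\begin{proposition}[One site]\label{prop:closed}
For $N=1$,
\begin{equation}\label{eq:closed}
\Psi(t)=\max_{0\le s\le t}\ s\Bigl(\sqrt{1-G(s)}+\sqrt{G(t)-G(s)}\Bigr)^2 .
\end{equation}
Moreover $D^*(g)=0$ if $g(0+)<1/\alpha$.
\end{proposition}

\begin{proof}
Let $t>0$, and for $s\le t$ put $A=1-G(s)$ and $B=G(t)-G(s)$. For every $c$ we
have $M(c)\le cs+A$ and $M(c,t)\le cs+B$, with equality in both if $s>0$ and
$c=g(s-)$. Also
\[
(cs+A)(cs+B)/c\ \ge\ s(\sqrt A+\sqrt B)^2,
\]
with equality when $cs=\sqrt{AB}$. Taking $c=g(s-)$ proves ``$\ge$'' in
\eqref{eq:closed}. Given $c$, the intermediate value theorem supplies $s\le t$
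with $cs=\sqrt{AB}$, which proves ``$\le$''. If $g(0+)<1/\alpha$, the choice
$c=g(0+)$ gives $\Psi(t)\ge G(t)/g(0+)>\alpha G(t)$.
\end{proof}

BH rejects a vanishing fraction of the hypotheses when $g(0+)<1/\alpha$
\citep{Chi2007}. Under independence, estimating the null proportion lowers
this critical value. The proposition shows that under PRDS nothing does.

\begin{remark}[Independent replicates help]
For the density \eqref{eq:example} and $\alpha=0.2$, one site has $D^*=0$. Now
take two sites of equal size with this density, and $t_1=t_2=1/8$. It suffices
to consider $c_i\in[2/3,4]$, where the expression in \eqref{eq:Psi} is convex
in each $c_i$. Its values at the corners are $1/12$, $1/16$ and $5/192$. Hence
$\Psi(t)=1/12=\alpha D(t)$ and $D^*=D^\circ=5/12$.
\end{remark}

\section{Square-root BH}\label{sec:sqrt}

\subsection{Idea}

The procedure in Theorem~\ref{thm:limit}(b) is built for one working model. We
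now reach the one-site limit without knowing $g$. Let $C(t)$ count the p-values
that are at most $t$. In terms of counts, \eqref{eq:closed} says that $k$
rejections are within the limit when
\[
C\Bigl(\alpha k\big/\bigl(\sqrt{m-y}+\sqrt{k-y}\bigr)^2\Bigr)\ge y
\qquad\text{for all }y\le k .
\]
At $y=(mk-u^2)/(m+k-2u)$ the squared sum equals $m+k-2u$. The condition at
this point turns out to be the one needed for validity when exactly $u$
hypotheses are non-null. Since $u$ is unknown, the procedure checks each value.

\subsection{The procedure}

\begin{algo}[Square-root BH]\label{alg:sqrt}
\emph{Inputs.} The level $\alpha$ and a number $J$ of intervals. The choice
$J=\infty$ means no rounding.
\begin{enumerate}[leftmargin=*]
\item \textbf{Upload.} Each site rounds its p-values up to multiples of $1/J$
and sends the $J$ counts. The center forms $C(t)$, the number of rounded
p-values in the network that are at most $t$.
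\item \textbf{Acceptance.} Call $k\in\{1,\dots,m\}$ \emph{acceptable} if
$C(2\alpha k/m)\ge k$ and
\begin{equation}\label{eq:accept}
C\Bigl(\frac{\alpha k}{m+k-2u}\Bigr)\ \ge\ \frac{mk-u^2}{m+k-2u}
\qquad\text{for all integers }0\le u\le\min\{k,m/2\}.
\end{equation}
Let $\tilde k$ be the largest acceptable $k$, or $0$ if there is none. Put
\[
\kBH=\max\{k\ge0:C(\alpha k/m)\ge k\},\qquad \hat k=\max\{\tilde k,\kBH\}.
\]
\item \textbf{Output.} Reject the $\hat k$ smallest rounded p-values, breaking
ties arbitrarily. The center tells each site how many of its smallest p-values
to reject.
\end{enumerate}
\end{algo}

\subsection{Main result}

\begin{theorem}[Validity and power of square-root BH]\label{thm:sqrt}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{ass:prds}, Algorithm~\ref{alg:sqrt} has
$\FDR\le\alpha$ for every $m$, $N$ and $J$. It rejects every hypothesis that BH
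rejects on the same rounded p-values.
\item Let $J\to\infty$. Suppose the empirical distribution function of all $m$
p-values converges uniformly in probability to a distribution function with
nonincreasing density $g$, where $r=\inf g>0$ and $g(0+)\ne1/\alpha$. If
$r\ge1/2$ or $D^*(g)\le1/2$, then the algorithm attains $D^*(g)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sqrt}. The condition $r\ge1/2$ holds in any
two-group mixture with null proportion at least one half.

\begin{corollary}[Optimality]\label{cor:opt}
In a working model where all sites have the same density $g$, satisfying the
conditions of Theorem~\ref{thm:sqrt}(b), square-root BH with $J\to\infty$
attains $D^*(g)$ and no network-valid procedure attains more.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:prds} does not mention sites. So a network-valid procedure
is site-valid when the whole network is regarded as one site, and
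Theorem~\ref{thm:limit}(a) applies with $N=1$.
\end{proof}

\paragraph{Why it works.} Suppose $u\le m/2$ hypotheses are non-null, and
$k>u$ is acceptable. Put $\tau=\alpha k/(m+k-2u)$, and let $V(\tau)$ count the
nulls below $\tau$. Condition \eqref{eq:accept} forces $V(\tau)$ to be large
compared with the number of rejections above $\tau$. It does so by exactly
enough to give
\[
\FDP\le\frac{\alpha}{m-u}\cdot\frac{V(\tau)}{\tau}.
\]
Under PRDS, $V(\tau)/\tau$ has mean at most $m-u$ for any threshold that grows
when p-values shrink. Our $\tau$ is nondecreasing in $k$ precisely when
$u\le m/2$, which is where the one half comes from.

\subsection{A worked realization}

Let $m=100$, $\alpha=0.2$ and $J=\infty$. Suppose $40$ p-values are below
$0.001$ and the others are $j/60$ for $j=1,\dots,60$. BH rejects $45$, and BH
with the null proportion $0.6$ plugged in rejects $50$. Here $k=48$ is
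acceptable. Condition \eqref{eq:accept} fails for $k=49$ at $u=41$, and for
every $k\ge50$ at $u=40$. Square-root BH therefore rejects $48$.

\subsection{Communication}

There is one round, of $O(NJ\log m)$ bits, and $J$ may grow arbitrarily slowly
in Theorem~\ref{thm:sqrt}(b). The choice $J=\lceil\sqrt m/N\rceil$ matches the
$O((N+\sqrt m)\log m)$ bits of \citet{Pournaderi2026}, and tends to infinity
if $N=o(\sqrt m)$.

\begin{remark}[True discoveries]
Corollary~\ref{cor:opt} carries over to true discoveries. Let $g$ come from a
two-group mixture with null proportion $r_0$. Given $P$, the hypotheses are
independently non-null with probabilities $1-r_0/g(P_j)$, which are
nonincreasing in $P_j$. Hence every procedure has
$(R-V)/m\le W(R/m)+o_P(1)$, where $W(x)=x-r_0G^{-1}(x)$, and square-root BH has
equality. Since $W$ is continuous and nondecreasing, no network-valid procedure
secures a larger fraction of true discoveries than $W(D^*(g))$ with
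probability tending to one.
\end{remark}

\section{Why site labels are of little use}\label{sec:labels}

Theorem~\ref{thm:limit} lets a procedure know in advance which sites carry the
signal. Greedy aggregation learns this from the data. Under PRDS, learning it
has a further cost, already with two sites.

\begin{proposition}\label{prop:two}
Let $N\ge2$ sites have equal sizes, and let $\alpha\le1/5$. There are two
working models, differing only by an exchange of two sites, such that no
site-valid procedure attains $D^*$ in both.
\end{proposition}

To measure the cost, let each site independently draw a parameter $\theta$
from a common distribution, and then draw i.i.d.\ p-values from a density
$g_\theta$. Let $\bar g=\E g_\theta$ be the pooled density, $\bar G$ its
distribution function, and $\bar r=\inf\bar g$. The pooled local FDR is
$\bar\ell(p)=\bar r/\bar g(p)$. An oracle without site labels keeps the average
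of $\bar\ell$ over its rejections below $\alpha$.

\begin{theorem}[Pooled bound]\label{thm:labels}
Suppose $g_\theta\ge r>0$ for all $\theta$, and that either
\begin{enumerate}[label=(\alph*)]
\item $g_\theta=1-\theta+\theta f$ with $\theta\in[0,1]$ and $f$ a
nonincreasing density, and the procedure is site-valid; or
\item the densities are otherwise arbitrary, and the procedure is block-valid.
\end{enumerate}
Then, for every $N$ and all site sizes,
\begin{equation}\label{eq:pooled}
\E\Biggl[\frac1{R\vee1}\sum_{j\in\mathcal R}\bar\ell(P_j)\Biggr]\le\frac\alpha r .
\end{equation}
In case (a), if $N\to\infty$ with sites of equal size and the procedure attains
$D$, then
\begin{equation}\label{eq:pooledlimit}
r\,\bar r\,\bar G^{-1}(D)\le\alpha D .
\end{equation}
\end{theorem}

Both proofs are in Appendix~\ref{app:labels}. Inequality
\eqref{eq:pooledlimit} is the limiting condition for pooled BH at level
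$\alpha/(r\bar r)\le\alpha/r^2$, while pooled BH at level $\alpha$ is itself
valid. So when signals are sparse at every site, pooled BH is nearly optimal
in terms of level, however unevenly the signals are spread.

\paragraph{Hubs and quiet sites.} Consider a random version of the monitoring
network of \citet{Pournaderi2026}, with $\alpha=0.2$. With probability
$\varepsilon$ a site is a hub with $\theta=0.3$, and otherwise $\theta=0$. Let
$F$ be the distribution function of $f$, and put $t=\bar G^{-1}(D)$. Then
\eqref{eq:pooledlimit} gives $t\le D/2$, while $D\le t+0.3\varepsilon F(t)$.
It follows that
\[
\frac{D}{0.3\,\varepsilon}\le2F(0.3\,\varepsilon).
\]
The left side is the number of discoveries per signal, and it tends to zero as
hubs become rare. For unbounded $f$, an oracle that tests only at the hubs
finds a positive fraction of the signals that does not depend on $\varepsilon$.

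\section{Discussion}

The two gains of greedy aggregation fare differently under PRDS. Part of the
gain from estimating the null proportion survives, and square-root BH collects
all of that part under the conditions of Corollary~\ref{cor:opt}. The gain from
locating the informative sites is capped by Theorem~\ref{thm:labels}. Three
questions remain open.

\paragraph{Mostly non-null data.} If $r<1/2$ and $D^*(g)>1/2$, the limit is
still exact and square-root BH is still valid. We have not determined whether
one procedure attains the limit for all such $g$.

\paragraph{Many sites.} Theorem~\ref{thm:labels} bounds the value of the site
labels but does not give it exactly.

\paragraph{Narrower dependence.} Our upper bounds use a latent state shared by
a whole site. They say nothing about mixing sequences, the other extension
proposed by \citet{Pournaderi2026}, or about parametric dependence models.

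\appendix

\section{Two lemmas and the proof of Theorem~\ref{thm:limit}}\label{app:limit}

All upper bounds use the following \emph{latent-state construction},
independently at each site. Each hypothesis is null with probability $\pi$,
independently. A state $S$ is drawn independently of these labels. Given the
labels and $S$, the p-values are independent. Nulls have density $a_S/\pi$ and
non-nulls have density $b_S/(1-\pi)$, where $a_s,b_s\ge0$ have integrals $\pi$
and $1-\pi$.

Given $S$ alone, the p-values are then i.i.d.\ with density $a_S+b_S$. Given
the states and all p-values, hypothesis $j$ is null with probability
$a_S(P_j)/(a_S+b_S)(P_j)$.

\begin{lemma}\label{lem:latent}
Suppose that at each site
\begin{enumerate}[label=(\roman*)]
\item $\E a_S(p)=\pi$ for almost all $p$.
\end{enumerate}
Then block-valid procedures have $\E[\FDP]\le\alpha$ in this construction. So
do site-valid procedures, if $S$ is real-valued and in addition
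\begin{enumerate}[label=(\roman*),start=2]
\item $\int_0^ta_s$ and $\int_0^tb_s$ are nondecreasing in $s$ for each $t$;
\item $\E[a_S(p)\1\{S\ge s\}]$ is nonincreasing in $p$ for each $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the labels. The sites are independent, and the nulls are uniform
by (i). Fix a null $j$ and an increasing set $A$. Let $S$ be the state of
$j$'s site, and put $h(p,s)=\PP(P\in A\mid P_j=p,S=s)$. By conditional
independence, $h$ is nondecreasing in $p$, and by (ii) it is nonincreasing in
$s$. By (iii), the law of $S$ given $P_j=p$ is stochastically nonincreasing in
$p$. Hence $\E[h(p,S)\mid P_j=p]$ is nondecreasing, which is
Assumption~\ref{ass:prds}. Apply the guarantee and average over the labels.
\end{proof}

\begin{lemma}\label{lem:order}
Let $G$ be a continuous, strictly increasing distribution function on $[0,1]$,
and let $\ell$ be nondecreasing with values in $[0,1]$. Put
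$H(x)=\int_0^x\ell(G^{-1}(v))\,dv$. If the empirical distribution function of
$p_1,\dots,p_n$ is uniformly within $\delta$ of $G$, then every set $I$ of $k$
indices satisfies $n^{-1}\sum_{j\in I}\ell(p_j)\ge H(k/n)-\delta$.
\end{lemma}

\begin{proof}
The sum is smallest for the $k$ smallest values. Since
$G(p_{(j)})\ge j/n-\delta$, we have $\ell(p_{(j)})\ge\ell(G^{-1}(v-\delta))$
for $\delta<v\le j/n$. Integrating over $v\le k/n$ gives the lower bound
$H((k/n-\delta)_+)\ge H(k/n)-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(a)]
Suppose a site-valid procedure attains $D>0$. Let $X_i$ be the fraction of
site $i$'s hypotheses that it rejects, and put
$Y=X\min\{1,D/\sum_iq_iX_i\}$. In the working model $\sum_iq_iY_i\to D$ in
probability. Pass to a subsequence along which $\E Y\to y$, and set
$t_i=G_i^{-1}(y_i)$. Then $D(t)=D$. We show that $\Psi(t)\le\alpha D$.

\emph{A dependent explanation.} Fix $c_1,\dots,c_N$. At site $i$ let
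$\pi=M_i(c_i)$, and let $S$ be Bernoulli with mean
$\varepsilon_i=\pi/c_i\le1$. Take
\[
a_1=\min\{g_i,c_i\},\qquad
a_0=\frac{\pi-\varepsilon_ia_1}{1-\varepsilon_i},\qquad
b_0=b_1=(g_i-c_i)_+ ,
\]
omitting state $0$ if $\varepsilon_i=1$. The function $a_1$ is nonincreasing,
and $a_0$ is nonnegative and nondecreasing. Both have integral $\pi$, so
(i)--(iii) hold.

With probability $\prod_i\varepsilon_i$ every state is $1$. The p-values then
follow the working model, and a p-value $p$ at site $i$ is null with
conditional probability $\ell_i(p)=\min\{1,c_i/g_i(p)\}$. By
Lemma~\ref{lem:latent},
\begin{equation}\label{eq:story}
\alpha\ \ge\ \Bigl(\prod_i\varepsilon_i\Bigr)\,
\E\Biggl[\frac1{R\vee1}\sum_i\ \sum_{j\in\mathcal R\text{ at site }i}\ell_i(P_j)\Biggr],
\end{equation}
where the expectation is in the working model.

\emph{Passing to the limit.} Let $H_i$ be the function of
Lemma~\ref{lem:order} for $\ell_i$ and $G_i$, so that
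$H_i(x)=M_i(c_i,G_i^{-1}(x))$. It is convex and vanishes at $0$, so
$H_i(\lambda x)\le\lambda H_i(x)$ for $\lambda\in[0,1]$. By
Lemma~\ref{lem:order} and the Glivenko--Cantelli theorem, the variable inside
the expectation in \eqref{eq:story} is at least
\[
\frac{\sum_iq_iH_i(X_i)}{\sum_iq_iX_i}-o_P(1)\ \ge\
\frac{\sum_iq_iH_i(Y_i)}{D}-o_P(1).
\]
Bounded convergence and Jensen's inequality now give
\[
\alpha D\ \ge\ \Bigl(\prod_i\varepsilon_i\Bigr)\sum_iq_iH_i(y_i)
=\Bigl(\prod_i\frac{M_i(c_i)}{c_i}\Bigr)\sum_iq_iM_i(c_i,t_i).
\]
The vector $t$ does not depend on $c_1,\dots,c_N$. Hence $\Psi(t)\le\alpha D(t)$
and $D\le D^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(b)]
Assume $D^*>0$, let $t$ attain it, and put $\delta=m^{-1/4}$. Let
$\mathcal E_i$ be the event that site $i$'s empirical distribution function is
uniformly within $\delta$ of $G_i$. If all $\mathcal E_i$ occur, reject the
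p-values at most $t_i$ at each site $i$. Otherwise reject nothing. This rule
attains $D^*$ in the working model.

Now take any law with independent sites and uniform nulls. Let $\pi_i$ be the
null fraction at site $i$, and let $\varepsilon_i=\PP(\mathcal E_i)$. We may
assume every $\varepsilon_i>0$, since otherwise the FDR is zero. Let $A_i(s)$
be the conditional expectation, given $\mathcal E_i$, of the number of nulls
at most $s$ at site $i$, divided by $m^{(i)}$. With
$c_i=\max\{\pi_i/\varepsilon_i,r_i\}$, uniformity gives $A_i(s)\le c_is$.

On $\mathcal E_i$, the fraction of p-values in $(s,x]$ is at most
$G_i(x)-G_i(s)+2\delta$. Since $g_i$ is nonincreasing,
\[
A_i(x)\le\min_{0\le s\le x}\{c_is+G_i(x)-G_i(s)\}+2\delta=M_i(c_i,x)+2\delta .
\]
At $x=1$ this reads $\pi_i\le M_i(c_i)+2\delta$. If $c_i=\pi_i/\varepsilon_i$,
it follows that
\[
\varepsilon_i\le M_i(c_i)/c_i+2\delta/r_i .
\]
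The same bound holds if $c_i=r_i$, because then $M_i(c_i)/c_i=1$. By
independence of the sites, for large $m$,
\[
\FDR\le\Bigl(\prod_i\varepsilon_i\Bigr)
\frac{\sum_im^{(i)}A_i(t_i)}{\sum_im^{(i)}(G_i(t_i)-\delta)}
\le\frac{\Psi(t)}{D(t)}+o(1),
\]
uniformly over laws. So the worst-case FDR is at most $\alpha+\eta_m$ for some
$0\le\eta_m\to0$. Run the rule with probability $\alpha/(\alpha+\eta_m)$, and
reject nothing otherwise. This procedure is block-valid and still attains
$D^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(c)]
The choice $c_i=r_i$ gives $\Psi(t)\ge\sum_iq_ir_it_i$, so $D^*\le D^\circ$.
For strictness we may assume that $D^*>0$, attained at $t$. Since $\alpha<1$,
some site $i$ with nonconstant density has $t_i>0$. Raise $c_i$ to $r_i+\eta$
at this site only. Because $g_i>r_i$ on $(0,1)$, we have
$\int_0^1(c_i-g_i)_+=o(\eta)$ as $\eta\downarrow0$. The product in
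\eqref{eq:Psi} is therefore $1-o(\eta)$, while the sum grows by
$q_it_i\eta-o(\eta)$. Hence $\sum_iq_ir_it_i<\Psi(t)\le\alpha D(t)$. As
$D(t)<1$, some threshold can be raised without violating the oracle's
constraint, and so $D^\circ>D^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

We use the following inequality \citep{BY2001,BR2008}. Under
Assumption~\ref{ass:prds}, if $j$ is null and $\tau=\tau(P)\ge0$ is
nonincreasing in each p-value, then
\begin{equation}\label{eq:BY}
\E\bigl[\1\{P_j\le\tau,\ \tau>0\}/\tau\bigr]\le1 .
\end{equation}

\begin{proof}[Proof of (a)]
BH rejects exactly the $\kBH$ smallest rounded p-values, and $\hat k\ge\kBH$.
It remains to bound the FDR. Let $u$ be the number of non-nulls, and assume
$m_0:=m-u\ge1$. Let $V(\tau)$ count the nulls whose rounded p-value is at most
$\tau$. We construct a nonincreasing $\tau(P)$ such that, whenever
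$k:=\hat k\ge1$,
\begin{equation}\label{eq:goal}
\tau>0\qquad\text{and}\qquad\FDP\le\frac{\alpha V(\tau)}{m_0\tau}.
\end{equation}
Rounding only increases p-values, so summing \eqref{eq:BY} over the nulls then
gives $\FDR\le\alpha$.

\emph{Two sufficient conditions.} Suppose $0<\tau\le\alpha k/m_0$. Then
\eqref{eq:goal} follows from either of
\[
\text{(F1)}\quad C(\tau)\ge k,\qquad\qquad
\text{(F2)}\quad k>u\ \text{ and }\ C(\tau)-u\ge(k-u)\frac{m_0\tau}{\alpha k}.
\]
Under (F1) every rejected value is at most $\tau$, so
$\FDP\le V(\tau)/k\le\alpha V(\tau)/(m_0\tau)$. Suppose (F2) holds and (F1)
fails. Then $V\le V(\tau)+k-C(\tau)$ and $V(\tau)\ge C(\tau)-u>0$. Therefore
\[
V\le V(\tau)\Bigl(1+\frac{k-C(\tau)}{C(\tau)-u}\Bigr)
=V(\tau)\,\frac{k-u}{C(\tau)-u}\le V(\tau)\,\frac{\alpha k}{m_0\tau},
\]
which is \eqref{eq:goal}.

Lowering a p-value can only increase $C$. Hence $\tilde k$, $\kBH$ and $\hat k$
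are nonincreasing functions of $P$.

\emph{The case $u>m/2$.} Take $\tau=2\alpha\hat k/m\le\alpha\hat k/m_0$.
Condition (F1) holds whether $\hat k=\tilde k$ or $\hat k=\kBH$.

\emph{The case $u\le m/2$.} Define
\[
\sigma(x)=\frac{\alpha x}{m_0+(x-u)_+},\qquad
\tau=\max\{\sigma(\tilde k),\ \alpha\kBH/m\}.
\]
For $x\ge u$ we have $\sigma(x)=\alpha x/(x+m-2u)$, so $\sigma$ is
nondecreasing. Thus $\tau$ is nonincreasing in $P$, and
$0<\tau\le\alpha k/m_0$ when $k\ge1$. If $k=\kBH$, then (F1) holds. Otherwise
$k=\tilde k$ is acceptable, and there are three possibilities.
\begin{itemize}[leftmargin=*]
\item $k\le u$. Then $k\le m/2$, and \eqref{eq:accept} at the index $k$ gives
$C(\alpha k/(m-k))\ge k$. Since $\tau\ge\alpha k/m_0\ge\alpha k/(m-k)$, (F1)
holds.
\item $k>u$ and $\tau=\sigma(k)$. Then \eqref{eq:accept} at the index $u$ gives
\[
C(\tau)-u\ge\frac{mk-u^2}{m+k-2u}-u=\frac{m_0(k-u)}{m+k-2u}
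=(k-u)\frac{m_0\tau}{\alpha k},
\]
which is (F2).
\item $k>u$ and $\tau=\alpha\kBH/m>\sigma(k)$. Then
$\kBH>mk/(m+k-2u)\ge mk/(m+k-u)$, so
\[
1-\frac u{\kBH}\ge1-\frac{u(m+k-u)}{mk}=\frac{m_0(k-u)}{mk}.
\]
Multiplying by $\kBH=m\tau/\alpha$ and using $C(\tau)\ge\kBH$ gives (F2).\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of (b)]
By Proposition~\ref{prop:closed} we may assume $g(0+)>1/\alpha$. Fix
$0<d<D^*(g)$ and put $t=G^{-1}(d)$.

\emph{Strict feasibility.} The function $\phi(x)=\Psi(G^{-1}(x))-\alpha x$ is
convex, because each $x\mapsto M(c,G^{-1}(x))$ is. From $M(c)\le1$ and
$M(c,s)\le cs$ we get $\Psi(s)\le s$. Since $g(0+)>1/\alpha$, it follows that
$\phi(x)<0$ for small $x>0$. Also $\phi(D^*(g))\le0$. By convexity
$\phi(d)<0$, that is, $\Psi(t)<\alpha d$.

\emph{The conditions \eqref{eq:accept}.} For $0\le v\le\min\{d,1/2\}$ put
$z=1+d-2v$ and $y=(d-v^2)/z$. Then
\[
1-y=(1-v)^2/z,\qquad d-y=(d-v)^2/z,\qquad
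\bigl(\sqrt{1-y}+\sqrt{d-y}\bigr)^2=z .
\]
Taking $s=G^{-1}(y)$ in \eqref{eq:closed} gives $zG^{-1}(y)\le\Psi(t)<\alpha d$.
Extend $G$ by the value $1$ beyond $1$. Since $y\le d<1$ and $G$ is strictly
increasing on $[0,1]$, we obtain $G(\alpha d/z)>y$. By continuity, the gap is
bounded away from zero over the compact range of $v$.

\emph{The remaining condition.} We have $\Psi(t)\ge rt$ from $c=r$ in
\eqref{eq:Psi}, and $\Psi(t)\ge(1-d)t$ from $s=t$ in \eqref{eq:closed}. By
hypothesis $r\ge1/2$ or $1-d\ge1/2$. Hence $t<2\alpha d$ and $G(2\alpha d)>d$.

Since $J\to\infty$ and $G$ is uniformly continuous, $C/m$ converges to $G$
uniformly in probability. The strict inequalities above, with $v=u/m$, show
that $k=\lceil dm\rceil-1$ is acceptable with probability tending to one. As
$d<D^*(g)$ was arbitrary, the algorithm attains $D^*(g)$.
\end{proof}

\section{Proofs for Section~\ref{sec:labels}}\label{app:labels}

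\begin{proof}[Proof of Proposition~\ref{prop:two}]
For small $s>0$, let $g$ be the density that equals $1/\alpha$ on $(0,s]$ and
is constant on $(s,1)$. In the first working model site 1 has density $g$, and
in the second site 2 does. All other densities are uniform. Use the threshold
$s$ at the non-uniform site and $0$ elsewhere. Then $\Psi(t)\le s/N=\alpha D(t)$,
so $D^*\ge s/(\alpha N)$ in both models.

Apply the latent-state construction at sites 1 and 2, with $\pi=1-s$ and
\[
b_0=b_1=\1_{(0,s]},\qquad a_1=g-b_1,\qquad a_0=1-b_0,\qquad
\varepsilon:=\PP(S=1)=\frac{(1-s)\alpha}{1-\alpha}.
\]
Give the other sites independent uniform nulls. The function $\E a_S$ equals
$\pi$ on $(0,s]$, is constant on $(s,1)$, and has integral $\pi$, so (i) holds.
Conditions (ii) and (iii) hold because $a_1$ is nonincreasing and $a_0$ is
nondecreasing.

With probability $2\varepsilon(1-\varepsilon)$ exactly one state is $1$, and the
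data follow one of the two working models. A procedure attaining $D^*$ in both
then has $R/m\ge s/(\alpha N)-o_P(1)$. The fraction of non-nulls is
$2s/N+o_P(1)$, so $\FDP\ge1-2\alpha-o_P(1)$. Lemma~\ref{lem:latent} gives
$\alpha\ge2\varepsilon(1-\varepsilon)(1-2\alpha)$. As $s\to0$, the right side
tends to $2\alpha(1-2\alpha)^2/(1-\alpha)^2\ge9\alpha/8$. This is a
contradiction for small $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
\emph{The construction.} We use $\theta$ as the state. Put $\kappa=r\bar r$ and
\[
w_\theta=\int_0^1\frac{g_\theta}{\bar g},\qquad
w^*=r\int_0^1\frac1{\bar g}+\frac{1-r}{\bar r}.
\]
The function $g_\theta-r$ is nonnegative with integral $1-r$, so
$0\le w^*-w_\theta\le(1-r)/\bar r$. Define
\[
a_\theta=\kappa\Bigl(\frac{g_\theta}{\bar g}+w^*-w_\theta\Bigr),\qquad
b_\theta=g_\theta-a_\theta,\qquad\pi=\kappa w^* .
\]
Then $0\le a_\theta\le rg_\theta+r(1-r)\le g_\theta$, and $\int a_\theta=\pi$
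for every $\theta$. Since $\E w_\theta=1$, we also have $\E a_\theta(p)=\pi$,
which is (i).

The states and p-values have exactly the same joint law as in the model of the
theorem. Given them, hypothesis $j$ is null with probability
$a_\theta(P_j)/g_\theta(P_j)\ge r\bar\ell(P_j)$. Lemma~\ref{lem:latent}
therefore gives \eqref{eq:pooled} in case (b).

\emph{Positive dependence.} In case (a) we must also check (ii) and (iii). Let
$\bar\theta=\E\theta$, so that $\bar g=1+\bar\theta(f-1)$, and put
\[
\psi=\frac{f-1}{\bar g}-\int_0^1\frac{f-1}{\bar g}.
\]
Then
\[
a_\theta=\pi+\kappa(\theta-\bar\theta)\psi,\qquad
b_\theta=\bar g-\pi+(\theta-\bar\theta)(f-1-\kappa\psi).
\]
As a function of the value of $f$, $\psi$ has derivative $1/\bar g^2$, and
$\kappa\le\bar r^2\le\bar g^2$. So both $\psi$ and $f-1-\kappa\psi$ are
nonincreasing in $p$. Both have integral zero, so their integrals over $(0,t]$
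are nonnegative. This proves (ii). Condition (iii) follows from
$\E[(\theta-\bar\theta)\1\{\theta\ge s\}]\ge0$. Hence \eqref{eq:pooled} holds
in case (a).

\emph{Many sites.} Let $D>0$. The pooled empirical distribution function is an
average of $N$ i.i.d.\ distribution functions with mean $\bar G$, so it
converges to $\bar G$ uniformly in probability. Apply Lemma~\ref{lem:order}
with $\bar\ell$ and $\bar G$, for which $H(x)=\bar r\bar G^{-1}(x)$. The ratio
$H(x)/x$ is continuous and nondecreasing. So the average in \eqref{eq:pooled}
is at least $H(D)/D-o_P(1)$, and taking expectations gives
\eqref{eq:pooledlimit}.
\end{proof}

\end{document}
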